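# Completeness of CaTT with Formal Inverses for Higher Identity Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benjamin translated the type theory CaTT of weak ω-categories into Martin-Löf type theory, so that every cell yields a proof about the iterated identity types of an arbitrary type. We prove the converse, once the variables of the context are given formal inverses. For a CaTT context $\Gamma$ and a type $A$ of $n$-cells, we describe a finite context $\Gamma^n$ such that every closed proof of the translation of $A$ is pointwise propositionally equal to one generated from a CaTT term over $\Gamma^n$. The given proof may use $\Pi$-types, $\Sigma$-types, finite sums, natural numbers, universes and univalence. Two generated proofs are pointwise equal exactly when a CaTT term over $\Gamma^{n+1}$ relates them. Further principles valid in the simplicial model, such as excluded middle, inhabit no new translated type and identify no new generated proofs. Our metatheory is classical, with Grothendieck universes. As an illustration, we classify the proofs of the Eckmann–Hilton law by $\mathbb Z^3$.

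## 1 Introduction

The iterated identity types of a type form a weak ω-groupoid [Lum, BG]. Benjamin [Ben] turned this fact into a way of generating proofs. His main theorem sends each term $\Gamma\vdash t:A$ of the type theory CaTT [FM] to a well-typed closed term of type

$$⟦\Gamma\vdash A⟧ \;=\; \Pi(B:U).\,\Pi_{⟦\Gamma⟧}.\,⟦A⟧,$$

where objects are read as elements of $B$ and cells as identity proofs. This is a soundness theorem. It leaves open which proofs are generated, and which equalities between them CaTT can see. One obstruction is evident: CaTT is directed, so it cannot produce the symmetry of equality. There might be others, since a Martin-Löf proof can use path induction with an arbitrary motive, recursion, large elimination or univalence. We show that direction is the only obstruction.

**Contributions.** We extend a CaTT context $\Gamma$ to finite contexts $\Gamma^1,\Gamma^2,\dots$ by adding variables for left and right inverses. No rule is added to CaTT. Let $\Gamma\vdash A$ be a type of $n$-cells, and let HoTT be any of the theories of Section 2.1. These range from the fragment used in [Ben] to univalent type theory without higher inductive types. Working classically, with Grothendieck universes, we prove the following (Theorem 12).

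1. Every closed HoTT term of type $⟦\Gamma\vdash A⟧$ is pointwise equal, provably in the same theory, to a term generated from some $\Gamma^n\vdash t:A$.
2. In every extension that is valid in the simplicial model, $⟦\Gamma\vdash A⟧$ is inhabited if and only if $A$ is inhabited over $\Gamma^n$.
3. In every such extension, the terms generated from $t$ and $t'$ are pointwise equal if and only if $t\to t'$ is inhabited over $\Gamma^{n+1}$.

The translation thus induces a bijection from CaTT terms with formal inverses, up to cells, to HoTT proofs, up to pointwise equality.

**Related works.** The closest work is [Ben]. Brunerie [Bru] had given a similar interpretation for a type theory of ω-groupoids, and [BMOSV] uses the translation to export higher Eckmann–Hilton cells. These works concern soundness. Awodey [Awo] conjectured that the ω-groupoid generated by Martin-Löf type theory is the free one up to equivalence, and Awodey, Hofstra and Warren [AHW] treated the one-dimensional case. Our formal inverses are those of Benjamin, Champin and Markakis [BCM], whose conservativity theorem compares CaTT with an extension by invertibility types.

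Following Henry's reduction [Hen], a recent preprint [OAI] proves the homotopy hypothesis for Grothendieck ∞-groupoids. There all groupoidal coherences are postulated, whereas we have only the directed ones. We therefore prove the comparison with spaces that we need, and do not use that theorem. Our argument combines the cellular nerve of Berger [Ber] and Cisinski [Cis] with iterated realisation in the style of Tamsamani [Tam]. Like [OAI], it descends in dimension from a finite cutoff and interprets free operations one at a time.

The type-theoretic half uses gluing [Shu, KHS]. Gluing along a homotopical nerve of the syntax is the strategy of Kapulkin and Sattler's proof of homotopy canonicity [KS]. Our nerve is a simplicial variant of Bocquet's strict Rezk completion [Boc].

**Overview of the paper.** Sections 2 and 3 present the two type theories and the formal inverses. Section 4 compares the terms over a context with a Kan complex. Section 5 constructs a simplicial nerve of HoTT, and Section 6 proves the main theorem. Section 7 applies it to loop spaces and the Eckmann–Hilton cell. The gluing construction is verified in Appendix A.

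## 2 Martin-Löf type theory and its simplicial model

### 2.1 The theories

The *basic fragment* has $\Pi$-types, a Tarski universe $U$ with decoding $\mathsf{El}$, and identity types with the based eliminator $\mathsf J$ and its definitional computation rule. It is the target of the translation in [Ben]. By *HoTT* we mean one fixed theory obtained from it by adding any of the following:

- the η-rule for $\Pi$, and $\Sigma$-types with projections and η;
- the types $\mathbf 0$, $\mathbf 1$, $A+A'$ and $\mathbb N$;
- universes $U=U_0,U_1,\dots$ closed under the type formers present;
- in the presence of $\Sigma$, function extensionality and univalence for the universes.

We take function extensionality in the form "a product of contractible types is contractible". We take univalence in the form "$\Sigma(A':U_i).\,A\simeq A'$ is contractible for every $A:U_i$" [UFP].

We write $\equiv$ for definitional equality and, as usual, identify the syntax modulo $\equiv$ with the initial model. Unless we speak of closed terms, we work over a declaration $B:U$, which we treat as a constant. A *singleton extension* of a context $\Delta$ is a context $(\Delta,\,y:A,\,e:\mathsf{Id}_A(a,y))$. We also use countable well-ordered contexts. A judgement holds in such a context when it holds in a finite subcontext.

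### 2.2 Kan functors

We work in ZFC with an infinite sequence of Grothendieck universes and one more above them. *Small* refers to the first. A *Kan family* over a simplicial set $K$ is a presheaf on the category of simplices of $K$ whose total space is a Kan fibration over $K$. Kan families model HoTT, with path spaces as identity types and with univalent universes $\mathcal U_i$ [KL1, GSS].

An extension of the basic fragment is *Kan-sound* if this interpretation extends to it. Each version of HoTT is Kan-sound, and remains so when excluded middle is added [KL2].

A *Kan functor* $F$ sends contexts to simplicial sets, substitutions to maps, types to Kan families and terms to sections. We require the following.

- $F$ respects $\equiv$ and substitution strictly. It preserves the empty context and context extension up to the canonical isomorphisms.
- $F(\mathsf{El}\,c)$ lies in $\mathcal U_i$ whenever $c:U_i$.
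- $F$ sends the projection of each singleton extension to a trivial fibration.

For example, interpreting $B$ by a small Kan complex in the simplicial model gives a Kan functor.

## 3 The type theory CaTT and formal inverses

### 3.1 Syntax and translation

We use CaTT as presented in [Ben, §3]. Its types are $\star$ and $u\to_A v$. Terms of type $\star$ have dimension $0$, and each arrow raises the dimension by one. Pasting schemes are described by *ps-contexts*, which we also regard as globular sets. Each consists of $(x:\star)$ followed by pairs $(y:C,\ f:z\to_C y)$. The $j$-dimensional disc is a ps-context $D_j$.

A term is a variable or has the form $\mathsf{coh}_{T,A}[\gamma]$ with $T$ a ps-context. There are no equations. If $\mathsf{coh}_{T,u\to v}$ has dimension $n+1$, its side condition implies that $\dim T\le n+1$, and that $u$ and $v$ are terms over the source $\partial_n^-T$ and the target $\partial^+_nT$ respectively. Hence a term of dimension $n$ mentions only variables of dimension at most $n$.

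The translation sets $⟦\star⟧=\mathsf{El}\,B$ and $⟦u\to_Av⟧=\mathsf{Id}_{⟦A⟧}(⟦u⟧,⟦v⟧)$. For a ps-context $T$, the context $⟦T⟧$ is an iterated singleton extension of $(x:\mathsf{El}\,B)$. A coherence over $T$ is translated by eliminating these singletons with $\mathsf J$ and returning an iterated reflexivity.

**Proposition 1** ([Ben, Lemmas 6 and 7, Proposition 8]). *The translation preserves derivable judgements and commutes with substitution. Every term of dimension $j$ over $(x:\star)$ is translated, up to $\equiv$, to the $j$-fold reflexivity on $x$.*

### 3.2 Formal inverses

We write $f*g$ for composition along the top boundary, in diagrammatic order. To *invert* a variable $f:u\to v$ is to append the four variables

$$f^L:v\to u,\qquad \lambda_f:f^L*f\to \mathrm{id}\,v,\qquad f^R:v\to u,\qquad \rho_f:f*f^R\to\mathrm{id}\,u .$$

Let $\Gamma^0=\Gamma$, and obtain $\Gamma^1$ by inverting all variables of $\Gamma$ of positive dimension. For $m\geq1$, obtain $\Gamma^{m+1}$ from $\Gamma^m$ by inverting the variables $\lambda$ and $\rho$ added at the last step. Let $\Gamma^\infty$ be the union. The variables outside $\Gamma^n$ have dimension greater than $n$. Therefore **every term of dimension $n$ over $\Gamma^\infty$ is a term over the finite context $\Gamma^n$.**

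**Lemma 2.** *In the basic fragment there are compatible substitutions $⟦\Gamma⟧\vdash\iota:⟦\Gamma^m⟧$ that fix the variables of $\Gamma$. In the presence of $\Sigma$-types, $⟦\Gamma^m⟧$ is obtained from $⟦\Gamma⟧$ by successively adjoining elements of contractible types. In that case a type $C$ over $⟦\Gamma^m⟧$ is inhabited as soon as $C[\iota]$ is.*

*Proof.* It suffices to treat the top variable $f$ of a disc and then substitute. By path induction we may assume that $f$ is an iterated reflexivity. We send the four new variables to iterated reflexivities, which have the right types by Proposition 1.

By path induction again, composition with a reflexivity on either side is homotopic to the identity. The types of the pairs $(f^L,\lambda_f)$ and $(f^R,\rho_f)$ are fibres of these two maps, so they are contractible. ∎

For $\Gamma\vdash A$ and $\Gamma^m\vdash t:A$, the *generated term* is

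$$\mathrm{gen}(t)=\lambda B.\,\lambda_{⟦\Gamma⟧}.\,⟦t⟧[\iota]\ :\ ⟦\Gamma\vdash A⟧ .$$

It lies in the basic fragment, and for $m=0$ it is the term of [Ben, Theorem 9]. Closed terms $p,p'$ of this type are *pointwise equal* if $\mathsf{Id}(p\,B\,\vec x,\ p'B\,\vec x)$ is inhabited over $⟦\Gamma⟧$, where $\vec x$ lists the variables of $\Gamma$.

### 3.3 Models and their truncations

An *ω-category* is a model of CaTT in sets [BFM]. It is a globular set $W$ with a chosen cell of type $A[x]$ for each coherence $\mathsf{coh}_{T,A}$ and each globular map $x:T\to W$. We write $W(\Delta)$ for the set of labellings of a context $\Delta$ by cells of $W$. The terms over $\Delta$ form an ω-category $\langle\Delta\rangle$, and $W(\Delta)$ is the set of morphisms $\langle \Delta\rangle\to W$.

An *$n$-boundary* is a parallel pair of $(n-1)$-cells. There is a single $0$-boundary. Each $n$-cell $s$ has an $n$-boundary $\partial s$.

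For a ps-context $T$, let $T^\natural$ be the free strict ω-category on $T$. The operations of CaTT are those of Leinster's operad with contraction [Lei, DFMRV, BMS]. We use this result in the following form.

> **Contraction.** Evaluation $\langle T\rangle\to T^\natural$ is bijective on objects. For parallel terms $u,v$ over $T$, every cell of $T^\natural$ between their values is the value of a term of type $u\to v$.

When $n$ is fixed and $\dim S\le n$, we write $S\otimes[q]$ for the ps-context obtained by replacing each $n$-dimensional variable $s$ of $S$ by a chain $s_0\to\dots\to s_q$.

**Lemma 3.** *Let $S$ be a ps-context of dimension at most $n$.*

*(a) For any parallel $n$-dimensional terms $w,w'$ over $S$, there is a term $w\to w'$.*

*(b) For any $n$-dimensional term $w$ over $S$, there is a term $w[s\mapsto s_0]\to w[s\mapsto s_1]$ over $S\otimes[1]$.*

*Proof.* Each hom ω-category of $T^\natural$ is empty or a finite product of ω-categories $T_i^\natural$ with $\dim T_i<\dim T$. Consider the $n$-fold iterated homs. They are empty or terminal if $\dim T\le n$, and they are empty or finite products of nonempty finite ordinals if $\dim T\le n+1$.

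So parallel $n$-cells of $S^\natural$ are equal, and (a) follows by contraction. For (b), the required cell exists in $(S\otimes[1])^\natural$ because strict composition is functorial, and we lift it by contraction. ∎

Call $W$ *$n$-truncated* if, for all $j\geq n$, the source and target maps $W_{j+1}\to W_j$ are one and the same bijection. Let $\tau_nW$ have the cells of $W$ below dimension $n$. In each dimension from $n$ on, let it have the $n$-cells of $W$ modulo the equivalence relation generated by the $(n+1)$-cells. For a ps-context $T$, let $\tau_nT\cong\partial^\pm_nT$ be obtained by deleting the variables above dimension $n$ and identifying parallel variables of dimension $n$.

The operations of $W$ descend to $\tau_nW$. Indeed, by Lemma 3(b) and induction on terms, the class of the value of an $n$-dimensional term depends only on the classes of its arguments. By Lemma 3(a) for $\tau_nT$, the $n$-source and $n$-target of a higher coherence over $T$ take equal values in $\tau_nW$. Thus $\tau_n$ is the reflection onto $n$-truncated ω-categories, and $\tau_n\langle T\rangle\cong\tau_n\langle\tau_nT\rangle$.

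Let $W$ be $(n+1)$-truncated. By Lemma 3(a), the $n$-cells with a given boundary $b$ and the $(n+1)$-cells between them form a category $W(b)$. For $\dim S\le n$, put

$$W^S=\coprod_x\ \prod_s W(x(\partial s)).\tag{1}$$

Here $x$ ranges over the labellings of the variables of $S$ of dimension less than $n$, and $s$ ranges over the variables of dimension $n$. Then $W(S\otimes[q])$ is the set of $q$-simplices of the nerve of $W^S$, naturally in $W$.

**Lemma 4.** *If $T$ is a ps-context of dimension at most $n+1$, each category $\tau_{n+1}\langle T\rangle(b)$ is empty or has contractible nerve.*

*Proof.* The functor to the corresponding iterated hom of $T^\natural$ is surjective on objects and full by contraction. It is faithful by Lemma 3(a). Its target is empty or a product of nonempty finite ordinals. ∎

The next lemma is a truncated form of the closure of invertible cells under composition [FHM, BM].

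**Lemma 5.** *For $X=\langle\Gamma^\infty\rangle$ and every $n\ge0$, all categories $\tau_{n+1}X(b)$ are groupoids.*

*Proof.* We argue by induction on terms of dimension $n+1$. An inverted variable $f$ has a left and a right inverse. So $f$, $f^L$ and $f^R$ are invertible, and this covers all variables.

Consider $\mathsf{coh}_{T,u\to v}[\gamma]$. Let $S=\tau_nT$, with source and target embeddings $\sigma^\pm:S\to T$. Then $u=u'[\sigma^-]$ and $v=v'[\sigma^+]$ for parallel terms $u',v'$ over $S$. Lemma 3(a), in dimensions $n$ and $n+1$, gives an isomorphism $\theta:u'\to v'$ in $\tau_{n+1}\langle S\rangle$. By Lemma 3(b), the term $u'$ acts on the arrows of $W^S$, naturally in $W$. This action is functorial by Lemma 3(a).

Composing the chains of $(n+1)$-dimensional variables of $T$ gives an arrow $c:\sigma^-\to\sigma^+$ of $(\tau_{n+1}\langle T\rangle)^S$. By Lemma 3(a),

$$\mathsf{coh}_{T,u\to v}=u'(c)*\theta[\sigma^+]\quad\text{in }\tau_{n+1}\langle T\rangle .$$

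By the induction hypothesis, $\gamma$ sends $c$ to an isomorphism. So it sends both factors to isomorphisms. ∎

## 4 The homotopy type of a context

In this section $X=\langle\Gamma^\infty\rangle$. We first compare $X$ with a space, and then turn the comparison into a strict morphism of ω-categories.

### 4.1 Collapsing one dimension at a time

Let $\mathcal T$ be the category of ps-contexts and morphisms $\langle S\rangle\to\langle T\rangle$. An ω-category $W$ gives the presheaf $T\mapsto W(T)$ on $\mathcal T$, and this assignment is fully faithful. Let $\mathcal T_n$ be the category of ps-contexts of dimension at most $n$ and morphisms $\tau_n\langle S\rangle\to\tau_n\langle T\rangle$. Truncation defines functors $\mathcal T\to\mathcal T_{n+1}\to\mathcal T_n$.

In this subsection, presheaves take values in spaces, and all limits, colimits and fibres are homotopical. We write $L_n$ for left Kan extension to $\mathcal T_n$. We regard presheaves on $\mathcal T_n$ as presheaves on $\mathcal T$ by restriction, so there are unit maps $Y\to L_nY$. As $\mathcal T_0$ is trivial, $L_0Y$ is the constant presheaf on the colimit of $Y$.

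By (1) and the Yoneda lemma, $S\otimes[\bullet]$ is a cosimplicial object of $\mathcal T_{n+1}$ for each $S\in\mathcal T_n$. Its image in $\mathcal T_n$ is constant at $S$.

**Lemma 6.** *Let $S\in\mathcal T_n$.*

*(a) If $Y$ is a presheaf on $\mathcal T$ or on $\mathcal T_{n+1}$, and $\dim S<n$, then the unit $Y(S)\to L_nY(S)$ is an equivalence.*

*(b) If $Y$ is a presheaf on $\mathcal T_{n+1}$, the unit induces an equivalence $|Y(S\otimes[\bullet])|\to L_nY(S)$.*

*Proof.* All the expressions preserve colimits in $Y$, so we may take $Y$ represented by some $T$. Then $L_nY(S)=(\tau_n\langle T\rangle)(S)$. Part (a) holds because $\tau_n$ does not change cells below dimension $n$.

In (b), put $W=\tau_{n+1}\langle T\rangle$. The map in question goes from the nerve of $W^S$ to its set of components. It is an equivalence by (1) and Lemma 4. ∎

For a presheaf $Y$, let $M_jY$ be its space of $j$-boundaries, that is, the limit of $Y$ over the proper faces of $D_j$. Let $Y_b$ be the fibre of $Y(D_j)\to M_jY$ over $b$. A map $f:Y\to Y'$ is *$j$-full* if $\pi_0Y_b\to\pi_0Y'_{fb}$ is surjective for every $b\in M_jY$. It is *full* if it is $j$-full for all $j\geq0$. These properties are stable under composition. They depend only on the underlying map of globular spaces, up to homotopy and equivalence.

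We use two standard facts about simplicial spaces.

- **(G)** If $C_\bullet$ satisfies the Segal condition and its homotopy category is a groupoid, then $C_1\simeq C_0\times_{|C|}C_0$. This is the effectivity of groupoid objects [Lur, §6.1].
- **(C)** A map that is an equivalence in degree $0$ and $c$-connected in every degree has a $(c+1)$-connected realisation [ERW, Lemma 2.4]. Here $c$-connected means bijective on $\pi_i$ for $i<c$ and surjective on $\pi_c$.

**Proposition 7.** *The unit $X\to L_0X$ is full.*

*Proof.* Fix $j$ and let $k=j+1$. Put $Y^k=\tau_kX$, a presheaf on $\mathcal T_k$, and put $Y^n=L_nY^{n+1}$ for $n<k$. By Lemma 6(a), $Y^n$ agrees with $X$ on objects of dimension less than $n$. In particular $M_nY^n$ is the set of $n$-boundaries of $X$.

*Step 1.* We show by downward induction that $X\to Y^n$ is $n$-full, and that restriction to the cells of $S\in\mathcal T_n$ gives an equivalence

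$$Y^n(S)\simeq\coprod_x\prod_s Y^n_{x(\partial s)}.\tag{2}$$

The indices are as in (1), with labellings taken in $X$. Both claims are clear for $n=k$.

Assume them for $n+1$. For an $n$-boundary $b$ of $X$, let $C_q(b)$ be the fibre of $Y^{n+1}(D_n\otimes[q])$ over $b$. By (2), $C_\bullet(b)$ satisfies the Segal condition, and $C_0(b)$ is the set of $n$-cells of $X$ with boundary $b$.

The map $X\to Y^{n+1}$ respects composites and identities. It sends the two ends of an $(n+2)$-cell to the same component, because the two maps $D_{n+1}\rightrightarrows D_{n+2}$ become equal in $\mathcal T_{n+1}$. So it induces a functor from $\tau_{n+1}X(b)$ to the homotopy category of $C_\bullet(b)$. This functor is bijective on objects, and it is full by the induction hypothesis. By Lemma 5, the homotopy category is a groupoid.

Formula (2) for $n+1$ also gives

$$Y^{n+1}(S\otimes[q])\simeq\coprod_x\prod_sC_q(x(\partial s)),$$

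naturally in $[q]$. Realisation commutes with coproducts and finite products. So Lemma 6(b) gives (2) for $n$, with $Y^n_b\simeq|C_\bullet(b)|$. Every component of this realisation meets $C_0(b)$, so $X\to Y^n$ is $n$-full.

*Step 2.* Each map $Y^{n+1}\to Y^n$ is full. It is $i$-full for $i\le n$ by the above. In dimension $n+1$, the map on fibres goes from a hom space of $C_\bullet(b)$ to the corresponding path space of $|C_\bullet(b)|$. It is an equivalence by (G). Both presheaves are constant on the discs of dimension at least $n+1$. So for $i>n+1$, their fibres in dimension $i$ are the path spaces of their fibres in dimension $i-1$, and the equivalence persists.

Since $X\to Y^k$ is $j$-full, so is $X\to Y^0$.

*Step 3.* The map $X\to Y^n$ factors through a map $L_nX\to Y^n$. By Lemma 6(a), this is an equivalence on objects of dimension less than $n$. We claim that it is $(k-n)$-connected on all objects of $\mathcal T_n$. For $n=k$, this holds because $X(S)\to(\tau_kX)(S)$ is surjective. The step from $n+1$ to $n$ follows from Lemma 6(b) and (C), since $S\otimes[0]=S$ has dimension less than $n+1$.

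Thus $L_0X\to Y^0$ is bijective on $\pi_j$. For a constant presheaf $Z$, the set $\pi_0Z_b$ is $\pi_0Z$ when $j=0$. Otherwise it is empty or a torsor under $\pi_jZ$. So $L_0X\to Y^0$ is injective on these sets. The composite $X\to L_0X\to Y^0$ is $j$-full, and hence so is the first map. ∎

### 4.2 Lifting to path models

We return to strict constructions. A simplicial ω-category $\Phi$ has a simplicial set $\Phi(\Delta)$ of labellings of each context, and an ω-category $V\Phi$ of vertices. We regard ordinary ω-categories as constant simplicial ones.

A morphism $\Psi\to\Phi$ is a *fibration* if all maps

$$\Psi(\Delta,z:A)\to\Psi(\Delta)\times_{\Phi(\Delta)}\Phi(\Delta,z:A)$$

are Kan fibrations. Every type is a substitution instance of the type of the top cell of a disc. So this says that the underlying map of globular simplicial sets is a Reedy fibration.

For a simplicial set $K$, let $cK$ have $K$ in every dimension, with identity source and target maps. Its presheaf on $\mathcal T$ is constant. A *path model on $K$* is a fibrant $\Phi$ with a morphism $cK\to\Phi$ that is an isomorphism on objects and a weak equivalence at every ps-context. Morphisms of path models commute with these morphisms.

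**Proposition 8.** *Let $\Phi$ be a path model on a small Kan complex $K$, and let $\xi:X\to V\Phi$ be a morphism. There is a fibration $\tilde K\to K$ of small Kan complexes with the following property.*

*Let $\Psi\to\Phi$ be any fibration of path models that is $\tilde K\to K$ on objects. Then $\xi$ lifts to a morphism $\tilde\xi:X\to V\Psi$ such that, for every boundary $b$ of $X$ and every cell $c$ of $V\Psi$ with boundary $\tilde\xi(b)$, there are a cell $t$ of $X$ with boundary $b$ and a cell $\tilde\xi(t)\to c$ of $V\Psi$.*

*Proof.* We use the projective model structure on simplicial presheaves on $\mathcal T$. Choose a small cellular cofibrant replacement $Q\to X$. In each simplicial degree, $Q$ is a coproduct of representables. Representables are ω-categories, and so are their coproducts, because ps-contexts are connected. Hence $Q$ is a simplicial ω-category. For $Z=\operatorname{colim}Q$, the map $Q\to cZ$ represents $X\to L_0X$. It is full by Proposition 7.

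*Construction of $\tilde K$.* The map $cK\to\Phi$ is a weak equivalence between projectively fibrant presheaves. So $Q\to X\to\Phi$ is homotopic to a map that factors through $cK$. This gives a map $Z\to K$. Factor it as a weak equivalence $Z\to\tilde K$ followed by a fibration.

Now let $\Psi\to\Phi$ be given. It is a projective fibration. By lifting the homotopy, we deform $Q\to cZ\to c\tilde K\to\Psi$ into a map $g:Q\to\Psi$ that lies strictly over $Q\to X\to\Phi$. The map $g$ is full. It induces a morphism $Q\to R$, where $R=X\times_\Phi\Psi$.

*Replacing $Q$.* In globular simplicial sets, factor this morphism as a levelwise trivial cofibration $Q\to Q'$ followed by a Reedy fibration $Q'\to R$. Then $Q'\to X$ is a Reedy fibration and a levelwise weak equivalence. It follows that $Q'(T)\to X(T)$ is a trivial fibration for every ps-context $T$. So the monomorphism $Q(T)\to Q'(T)$ is a weak equivalence.

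We define the operations of $Q'$ by induction on the nesting depth of coherences, so that $Q\to Q'\to R$ preserve them. Consider $\mathsf{coh}_{T,A}$ of dimension $j$. The operations occurring in $A$ are already defined, so $A$ gives a map from $Q'(T)$ to the simplicial set $Q'(\partial D_j)$ of $j$-boundaries. Together with the operations of $Q$ and $R$, this gives a commutative square

$$\begin{array}{ccc}Q(T)&\longrightarrow&Q'(D_j)\\ \downarrow&&\downarrow\\ Q'(T)&\longrightarrow&Q'(\partial D_j)\times_{R(\partial D_j)}R(D_j).\end{array}$$

The left map is a trivial cofibration and the right map is a fibration. We take a diagonal filler as the new operation. Since CaTT has no equations, this makes $Q'$ a simplicial ω-category.

*Conclusion.* The morphism $VQ'\to X$ lifts cells with prescribed boundary. As $X$ is free on $\Gamma^\infty$, we obtain a section $X\to Q'$ by lifting one variable at a time. Let $\tilde\xi$ be the composite $X\to Q'\to\Psi$. It lifts $\xi$. Both $X\to Q'$ and $Q\to Q'$ are levelwise weak equivalences and $g$ is full, so $\tilde\xi$ is full.

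As $\Psi$ is fibrant, its strict fibres are homotopy fibres. So $c$ lies in the same component of its fibre as some $\tilde\xi(t)$. The cells $\tilde\xi(t)\to z$ form a Kan family as $z$ varies in this fibre. It has a vertex over $z=\tilde\xi(t)$, namely the identity, and therefore a vertex over $z=c$. ∎

## 5 A simplicial nerve of HoTT

**Lemma 9.** *For every Kan functor $F$, the assignment $\Phi_F(\Delta)=F⟦\Delta⟧$ is a path model on $K=F(\mathsf{El}\,B)$, naturally in $F$.*

*Proof.* It is a simplicial ω-category by Proposition 1. It is fibrant because types go to Kan families. Iterated reflexivity defines a globular map $cK\to\Phi_F$. To see that this map preserves $\mathsf{coh}_{T,A}$, substitute iterated identities on $x$ for the variables of $T$ and apply Proposition 1. Finally, $F⟦T⟧\to K$ is a trivial fibration, being a composite of images of singleton projections, and $K\to F⟦T⟧$ is a section of it. ∎

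**Proposition 10.** *For every countable context $\Xi$ there is a Kan functor $F$ with countable values such that, naturally in $\Delta$, the vertices of $F\Delta$ are the substitutions $\Xi\vdash\delta:\Delta$ modulo $\equiv$.*

*Proof.* We construct contexts $\Xi_q$ extending $\Xi=\Xi_0$. For each $\alpha:[p]\to[q]$ we also construct a substitution $\alpha^*$ taking terms over $\Xi_q$ to terms over $\Xi_p$. These substitutions fix $\Xi$ and are functorial up to $\equiv$. We then define

$$(F\Delta)_q=\{\Xi_q\vdash\delta:\Delta\}/{\equiv},\qquad FA(\delta)=\{\Xi_q\vdash a:A[\delta]\}/{\equiv}.$$

All the conditions on a Kan functor are then immediate, except the singleton condition and the Kan condition.

*Singletons.* Start with $\Xi_q=\Xi$ for all $q$. A *problem* consists of a number $q\ge1$, a term $\Xi_q\vdash a:A$ and, for each non-surjective $\alpha:[p]\to[q]$, terms

$$y_\alpha:\alpha^*A,\qquad e_\alpha:\mathsf{Id}(\alpha^*a,y_\alpha)$$

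over $\Xi_p$, such that $\beta^*(y_\alpha,e_\alpha)\equiv(y_{\alpha\beta},e_{\alpha\beta})$. To solve it, add to $\Xi_p$ fresh variables $y_\alpha,e_\alpha$ of these types for each surjective $\alpha:[p]\to[q]$. Extend each $\beta^*$ to them by the same formula. This is well typed and functorial.

Solve all problems, and repeat ω times. A problem is determined by finitely many terms and equations, so every problem in the union has been solved. Singleton projections therefore lift against $\partial\Delta^q\subset\Delta^q$ for $q\geq1$. For $q=0$ they lift by reflexivity. Note that $\Xi_0$ is unchanged, and that each $\Xi_q$ is a countable iterated singleton extension of $\Xi$.

We will use the following consequence. Consider $FA$ over a simplex $\delta:\Delta^q\to F\Delta$, and a subcomplex $L\subset\Delta^q$.

> (∗) A section $s$ over $L$ extends to $\Delta^q$ if there are a section $m$ over $\Delta^q$ and a section $e$ of $F\mathsf{Id}(m,s)$ over $L$.

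Indeed, $(s,e)$ is then a partial section of the singleton of $m$.

*Extension from a vertex.* Let $i$ be a vertex of $\Delta^q$ and write $C=A[\delta]$. Let $s:i^*C$ be a term over $\Xi$. The type $C$ lives in an extension of $\Xi$ by finitely many singletons. Let $C_0$ be the type over $\Xi$ obtained by replacing these, from last to first, by their base points and reflexivities.

Iterated use of $\mathsf J$ gives functions $d:C\to C_0$ and $u:C_0\to C$ that become identities under this replacement. It then gives a proof of $\Pi(z:C).\,\mathsf{Id}(u(d\,z),z)$. Put $m=u((i^*d)\,s)$, a term over $\Xi_q$. Since $i^*$ fixes $\Xi$, we have $i^*m\equiv(i^*u)((i^*d)\,s)$, which is propositionally equal to $s$. By (∗), $s$ extends to $\Delta^q$.

*Horns.* We fill horns by induction on $q$, for all types at once. Let $s$ be a section over $\Lambda^q_i$. Extend its value at the vertex $i$ to a section $m$ over $\Delta^q$. The family $F\mathsf{Id}(m,s)$ over $\Lambda^q_i$ has the section $\mathsf{refl}$ over $i$.

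The inclusion $\{i\}\subset\Lambda^q_i$ is a composite of pushouts of horn inclusions of dimension less than $q$: attach the faces containing $i$ in order of dimension. By the induction hypothesis, $\mathsf{refl}$ extends to a section over $\Lambda^q_i$. Now (∗) extends $s$. ∎

**Proposition 11.** *Let $F$ be a Kan functor and let $\tilde K\to F(\mathsf{El}\,B)$ be a fibration of small Kan complexes. There are a Kan functor $G$ and a transformation $G\to F$, natural in all substitutions of HoTT, such that $\Phi_G\to\Phi_F$ is a fibration of path models equal to $\tilde K\to F(\mathsf{El}\,B)$ on objects.*

*Proof.* We interpret each type $A$ by a Kan family of predicates on $FA$, using $\tilde K$ for the constant $B$, and let $G$ take total spaces. Appendix A gives the construction and verifies the axioms. ∎

## 6 Completeness of the translation

**Theorem 12.** *Let $\Gamma\vdash A$ be a type of CaTT whose terms have dimension $n$. Let HoTT be any of the theories of Section 2.1, and let $\mathbb T$ be any Kan-sound extension of the basic fragment.*

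1. *For every closed term $p:⟦\Gamma\vdash A⟧$ of HoTT, there is a CaTT term $\Gamma^n\vdash t:A$ such that $\mathrm{gen}(t)$ and $p$ are pointwise equal in HoTT.*
2. *The type $⟦\Gamma\vdash A⟧$ has a closed term in $\mathbb T$ if and only if $A$ is inhabited over $\Gamma^n$. It then has a closed term in the basic fragment.*
3. *For $\Gamma^n\vdash t,t':A$, the terms $\mathrm{gen}(t)$ and $\mathrm{gen}(t')$ are pointwise equal in $\mathbb T$ if and only if $t\to_At'$ is inhabited over $\Gamma^{n+1}$. They are then pointwise equal in the basic fragment.*

*Proof.* Let $X=\langle\Gamma^\infty\rangle$.

(1) Let $F$ be given by Proposition 10 for $\Xi=⟦\Gamma^\infty⟧$. The cells of $V\Phi_F$ are the HoTT terms over $\Xi$ of the iterated identity types of $\mathsf{El}\,B$. The translation is therefore a morphism $\xi:X\to V\Phi_F$. Take $\tilde K$ from Proposition 8, and then $G\to F$ from Proposition 11. We obtain a lift $\tilde\xi:X\to V\Phi_G$. Its values on the variables of $\Gamma$ form a vertex $g$ of $G⟦\Gamma⟧$, lying over the weakening substitution from $\Xi$ to $⟦\Gamma⟧$.

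Apply $G$ to the term $⟦\Gamma⟧\vdash p\,B\,\vec x:⟦A⟧$ and evaluate at $g$. This gives a cell $c$ of $V\Phi_G$ with boundary $\tilde\xi(A)$. By naturality, its image in $V\Phi_F$ is the term $p\,B\,\vec x$ itself.

Proposition 8 provides a term $t:A$ over $\Gamma^\infty$, hence over $\Gamma^n$, and a cell $\tilde\xi(t)\to c$. The image of this cell in $V\Phi_F$ is a term

$$⟦\Gamma^m⟧\vdash h:\mathsf{Id}(⟦t⟧,\ p\,B\,\vec x)$$

for some $m$. Then $h[\iota]$ is the required pointwise equality.

(2) and (3). A CaTT term gives the stated proof in the basic fragment, by translation and substitution of $\iota$.

For the converses, we may add $\Sigma$-types to $\mathbb T$, since the simplicial model has them. Apply Proposition 8 with $\Phi$ terminal. Let $\Psi$ be the path model obtained by interpreting $B$ as $\tilde K$ in the simplicial model. Suppose that $\Gamma^m\vdash A'$ and that $⟦A'⟧$ is inhabited over $⟦\Gamma^m⟧$ in $\mathbb T$. Evaluating the inhabitant at $\tilde\xi$ gives a cell with boundary $\tilde\xi(A')$. So $A'$ is inhabited over $\Gamma^\infty$.

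For (2), take $m=0$ and $A'=A$. For (3), take $m=n$ and $A'=(t\to_At')$, using Lemma 2 to pass from $⟦A'⟧[\iota]$ to $⟦A'⟧$. The terms obtained have dimensions $n$ and $n+1$, so they lie over $\Gamma^n$ and $\Gamma^{n+1}$ respectively. ∎

*Remark 1.* The formal inverses cannot be omitted. Over $(x:\star,\ y:\star,\ f:x\to y)$, the type $y\to x$ has no CaTT term, while its translation is inhabited.

*Remark 2.* Part (1) does not hold for all Kan-sound extensions. With excluded middle there is a term of type $\Pi(B:U).\,B\to B$ that exchanges the two booleans [BELS], whereas $x$ is the only term of type $\star$ over $(x:\star)$. We make no claim about part (1) for higher inductive types.

*Remark 3.* Derivations are enumerable, so $t$ and $h$ can be computed from $p$ by search. Our proof gives no bound on their size.

## 7 Loop spaces and the Eckmann–Hilton cell

For $d\geq1$, let $\Omega^d$ be the type $\mathrm{id}^{d-1}x\to\mathrm{id}^{d-1}x$. Consider a context

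$$\Gamma=(x:\star,\ a_1:\Omega^{d_1},\dots,a_r:\Omega^{d_r}).$$

Let $E$ be a small Kan complex equivalent to $S^{d_1}\vee\dots\vee S^{d_r}$. For a path model $\Phi$ on $K$, the complex $\Phi(\Gamma)$ is naturally equivalent to the space of maps $E\to K$. Let $F$ be the simplicial interpretation with $B=E$, and let $w\in F⟦\Gamma⟧$ correspond to the identity of $E$.

**Corollary 13.** *For every type $A$ over this context, evaluation at $w$ is a bijection from the closed HoTT terms of type $⟦\Gamma\vdash A⟧$, modulo pointwise equality, to $\pi_0\big(F⟦A⟧(w)\big)$. In particular, the closed terms of type*

$$\Pi(B:U)(x:B).\ \Omega^d(B,x)\to\Omega^n(B,x)\qquad(d,n\ge1)$$

*are classified by $\pi_n(S^d)$.*

*Proof.* By Theorem 12, the set of classes does not depend on the version of HoTT, so we may assume that $\Sigma$-types are present. The vertex $w$ and the substitutions $\iota$ define a morphism $\xi:X\to V\Phi_F$. Propositions 8 and 11 give $\tilde K\to E$, a transformation $G\to F$ and a lift $\tilde\xi$. Let $g\in G⟦\Gamma⟧$ be the restriction of $\tilde\xi$ to $\Gamma$.

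By Lemma 2, evaluation at $g$ sends $\mathrm{gen}(t)$ to the component of $\tilde\xi(t)$ in $G⟦A⟧(g)$. By Proposition 8, every component is reached. If $\tilde\xi(t)$ and $\tilde\xi(t')$ lie in the same component, there is a cell between them, so Proposition 8 gives a term $t\to t'$. With Theorem 12, this shows that evaluation at $g$ is a bijection onto $\pi_0(G⟦A⟧(g))$. It remains to show that $\tilde K\to E$ is an equivalence.

The vertex $g$ gives a homotopy section $\sigma:E\to\tilde K$. Replace $\sigma$ by a fibration and apply Proposition 11 to $G$, obtaining $G'\to G$. Then $g$ lifts to a vertex $g'$ of $G'⟦\Gamma⟧$. Evaluation at $g$ factors through evaluation at $g'$, so

$$\pi_0(G'⟦A⟧(g'))\to\pi_0(G⟦A⟧(g))$$

is surjective for every $A$. Taking $A=\star$ and $A=\Omega^n$, we see that $\sigma$ is surjective on components and on homotopy groups. Being a homotopy section, it is an equivalence. ∎

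The running example of [Ben] has $\Gamma=(x:\star,\ a:\Omega^2,\ b:\Omega^2)$ and $A=(a*b\to b*a)$. The Eckmann–Hilton cell inhabits this type. So the set in Corollary 13 is a torsor under $\pi_3(S^2\vee S^2)$, which is $\mathbb Z^3$ [Hil]. Up to pointwise equality, the proofs of the Eckmann–Hilton law are therefore classified by $\mathbb Z^3$, with or without univalence. Each class is generated by a CaTT term over $\Gamma^3$.

## A Proof of Proposition 11

We follow [Shu, KHS] and reason in the internal language of the simplicial model, writing $=$ for its path types. The functor $F$ turns syntactic operations into internal ones that satisfy the same equations. For instance, $f:F(\Pi AC)$ and $a:FA$ have an application $f\cdot a$.

**The glued model.** A context is a context $\Delta$ of HoTT together with a simplicial set over $F\Delta$. A type is a type $A$ over $\Delta$ together with a Kan family $A^\bullet$ on the pullback of $FA$ to this simplicial set. A term is a term $a:A$ together with an element of $A^\bullet(Fa)$. We put

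$$GA=\Sigma(a:FA).\,A^\bullet(a)$$

and write $x_0$ for the first component of $x:GA$. Contexts are extended by $GA$. The type formers are interpreted as follows.

$$\begin{aligned}
(\Pi AC)^\bullet(f)&=\Pi(x:GA).\ C^\bullet(x,\ f\cdot x_0),\\
(\Sigma AC)^\bullet(z)&=\Sigma(\alpha:A^\bullet(\mathsf{fst}\,z)).\ C^\bullet((\mathsf{fst}\,z,\alpha),\ \mathsf{snd}\,z),\\
U_i^\bullet(c)&=F(\mathsf{El})(c)\to\mathcal U_i,\qquad(\mathsf{El}\,c)^\bullet=c^\bullet,\\
\mathsf{Id}_A(x,y)^\bullet(e)&=\big((x,\mathsf{refl})=(y,e)\big).
\end{aligned}$$

The last path type is taken in $\Sigma(y:GA).\,F\mathsf{Id}(x_0,y_0)$.

Abstraction, application, pairs and projections are interpreted by their internal counterparts. Codes are interpreted by the same formulas as the types they name. The size condition on $F$ places them in the right $\mathcal U_i$.

Reflexivity is interpreted by the constant path. For $\mathsf J$ with motive $P$ and base case $d$, we need an element of $P^\bullet$ over $F(\mathsf J\,d)(y_0,e)$. We use internal path induction on $(x,\mathsf{refl})=(y,e)$. At the constant path, $F(\mathsf J\,d)(x_0,\mathsf{refl})$ is strictly $Fd$, and we return $d^\bullet$. The computation rule then holds strictly.

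For finite sums, let $\mathbf 0^\bullet$ be empty, let $\mathbf 1^\bullet(z)$ be $(\mathsf{tt}=z)$, and put

$$(A+A')^\bullet(z)=\big(\Sigma(x:GA).\ \mathsf{inl}\,x_0=z\big)+\big(\Sigma(x:GA').\ \mathsf{inr}\,x_0=z\big).$$

Their eliminators are given by case distinction and path induction. All these definitions are internal terms, so they are stable under substitution.

**Natural numbers.** Let $\mathbb N^\bullet(z)=\coprod_k(\bar k=z)$, where $\bar k\in F\mathbb N$ is the $k$-th numeral. Then $G\mathbb N=\coprod_kP_k$, where $P_k$ is the contractible complex of paths starting at $\bar k$. Zero is the constant path in $P_0$. The successor $P_k\to P_{k+1}$ applies $F(\mathsf{succ})$ to a path. It is a monomorphism because $\mathsf{succ}$ has a definitional retraction. So $\Delta^0\to P_0$ and $P_k\to P_{k+1}$ are trivial cofibrations.

We define the eliminator on $P_0,P_1,\dots$ in turn. The computation rules prescribe it on the image of the relevant trivial cofibration, and we extend by lifting. As for $\mathsf J$ in the simplicial model, each lift is chosen once for the universal Kan family with a partial section. The eliminator is therefore stable under substitution.

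**The axioms.** We record three facts about glued types and maps.

(a) *We have $F\mathsf{Id}(x_0,y_0)\simeq(x_0=y_0)$ and $G\mathsf{Id}(x,y)\simeq(x=y)$.* Both are reflexive families whose total space over the second argument is contractible. For $F$ this is the singleton condition. For $G$ the total space is a based path space, by definition.

(b) *If $w:F(\mathsf{isContr}\,C)$, then $FC$ is contractible and $(\mathsf{isContr}\,C)^\bullet(w)\simeq\mathsf{isContr}(GC)$.* The first claim follows from (a). Writing $w=(c,h)$, the predicate is

$$\Sigma(\gamma:C^\bullet(c)).\ \Pi(y:GC).\ \mathsf{Id}((c,\gamma),y)^\bullet(h\cdot y_0).$$

Now $FC$ and the types $F\mathsf{Id}(c,y_0)$ are contractible. So $C^\bullet(c)\simeq GC$, and the innermost type is equivalent to $G\mathsf{Id}((c,\gamma),y)$. We conclude by (a).

(c) *If $f:G(A\to A')$ and $e:F(\mathsf{isEquiv}\,f_0)$, then the induced map $Ff:FA\to FA'$ is an equivalence. Moreover $(\mathsf{isEquiv}\,f)^\bullet(e)\simeq\mathsf{isEquiv}(Gf)$ for the induced map $Gf:GA\to GA'$.* Here being an equivalence means having contractible fibres. By (a), both $F$ and $G$ commute with fibres up to equivalence, so this follows from (b).

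For function extensionality, we are given by (b) that $FC(x_0)$ and $GC(x)$ are contractible for all $x:GA$. Hence all values of $C^\bullet$ are contractible, and so are all values of $(\Pi AC)^\bullet$. The syntactic axiom makes $F(\Pi AC)$ contractible. So $G(\Pi AC)$ is contractible, which by (b) is what we need.

For univalence, fix $A:GU_i$ and let $C=\Sigma(A':U_i)(f:A\to A').\,\mathsf{isEquiv}\,f$. The syntactic axiom makes $FC$ contractible. By (b), it suffices to show that each $C^\bullet(A',f_0,e)$ is contractible. By (c), this type consists of a family $A'^\bullet:FA'\to\mathcal U_i$ and a fibrewise map $A^\bullet\to A'^\bullet\circ Ff$ whose total map is an equivalence. Since $Ff$ is an equivalence, the type is equivalent to

$$\Pi(a:FA).\ \Sigma(Y:\mathcal U_i).\ A^\bullet(a)\simeq Y .$$

This is contractible by univalence of $\mathcal U_i$.

**Conclusion.** Interpret $B$ by the family $B^\bullet:F(\mathsf{El}\,B)\to\mathcal U_0$ of fibres of $\tilde K$. The glued model projects strictly onto the syntax, so by initiality this projection has a section. Let $G\Delta$ be the simplicial set over $F\Delta$ that the section assigns to $\Delta$.

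Then $G$ is a Kan functor, the singleton condition having been checked in (a). The maps $G\Delta\to F\Delta$ are natural in all substitutions. For each type $A$ over $\Delta$, the map

$$G(\Delta,z:A)\to G\Delta\times_{F\Delta}F(\Delta,z:A)$$

is the Kan fibration given by $A^\bullet$. Hence $\Phi_G\to\Phi_F$ is a fibration of path models, and on objects it is $\tilde K\to F(\mathsf{El}\,B)$. ∎
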